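# A one-step proof of the eigenvalue theorem for constraint preconditioners applied to regularized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a saddle-point matrix whose (2,1) block is $m\times n$ of rank $m$ and whose (2,2) block $-C$ is symmetric of rank $p$. It is preconditioned by a nonsingular matrix that has the same off-diagonal blocks and a zero (2,2) block.

In *Using constraint preconditioners with regularized saddle-point problems*, Comput. Optim. Appl. 36 (2007), Dollar, Gould, Schilders and Wathen proved that at least $2(m-p)$ eigenvalues of the preconditioned matrix equal 1, and that the non-unit eigenvalues are those of a quadratic eigenvalue problem. We prove this theorem by writing down one block triangular matrix and taking its determinant. The proof has no case distinction, does not rely on the theory for $C=0$, and also identifies the algebraic multiplicities. The same matrix gives the eigenvectors, and it shows that the Krylov subspaces have dimension at most $n-m+2p+2$ without any definiteness assumption.

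**Keywords** Constraint preconditioning · Saddle-point systems · Quadratic eigenvalue problems · Krylov subspace methods

## 1 Introduction

Interior point methods and stabilized mixed finite element methods both lead to linear systems

$$
\underbrace{\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}}_{\mathcal A_C}\begin{bmatrix}x\\ y\end{bmatrix}=b, \tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ symmetric and $B\in\mathbb R^{m\times n}$; see [1]. We take $B$ to have rank $m$, where $0<m\le n$. When a sequence of such systems shares the block $B$, one factorization of a constraint preconditioner

$$
\mathcal P=\begin{bmatrix}G&B^T\\ B&0\end{bmatrix} \tag{1.2}
$$

can serve for all of them. Here $G\in\mathbb R^{n\times n}$ is symmetric, and we assume throughout that $\mathcal P$ is nonsingular.

The eigenvalues of $\mathcal P^{-1}\mathcal A_C$ were determined by Dollar, Gould, Schilders and Wathen [3, Theorem 2.1]. Our purpose is to give a simpler proof of their theorem, Sect. 2. We then deduce the form of the eigenvectors, Sect. 2.1, and a bound on the Krylov subspace dimension, Sect. 3. For completeness, Sect. 2.2 proves their sufficient condition for the eigenvalues to be real and positive.

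### 1.1 Earlier work

The case $C=0$ is due to Keller, Gould and Wathen [6], and their results were refined by Loghin [7]. Pestana and Wathen [8] relate the nullspace method and constraint preconditioning to the antitriangular factorization of a saddle-point matrix. For preconditioners that retain the block $-C$, see [2] and the references therein.

The only proof that we know of the theorem for (1.1) and (1.2) with $C\neq0$ is the one in [3]. For nonsingular $C$, it eliminates $y$ from the eigenvalue equations. For singular $C$, it repartitions the problem, applies the eigenvalue theorem of [6] to obtain a smaller pencil, and repeats the elimination on that pencil. The finite eigenvalues of the resulting quadratic problem are then counted by an appeal to [9].

We take the matrices $E$, $F$ and $N$ below, and the quadratic problem itself, from [3]. Exposing a triangular structure by means of a nullspace basis is the idea behind [6, 8]. Reduced matrices of the same type as our $Q(\lambda)$ also occur in inertia formulae for KKT matrices with a singular (2,2) block [5]. Our contribution is a choice of basis, depending on $\lambda$, that carries out all of the reductions at once. No result from these papers is used in our proofs.

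## 2 Triangularizing $\mathcal A_C-\lambda\mathcal P$

We work under the following assumptions.

**A1** $B$ has rank $m$, and $\mathcal P$ is nonsingular.

**A2** $C=EDE^T$, where $E\in\mathbb R^{m\times p}$ satisfies $E^TE=I$ and $D\in\mathbb R^{p\times p}$ is nonsingular.

**A3** The columns of $F\in\mathbb R^{m\times(m-p)}$ are a basis of $\ker C$, and the columns of $N\in\mathbb R^{n\times(n-m+p)}$ are a basis of $\ker F^TB$.

Blocks may be empty, and an empty matrix has determinant 1. In particular, if $p=m$ then $F$ is empty and we may take $N=I$. These are therefore the assumptions of [3], where the nonsingularity of $\mathcal P$ is implicit, except that we also allow $p=0$.

Let $C^\dagger=ED^{-1}E^T$, and define

$$
H(\lambda)=A-\lambda G+(1-\lambda)^2B^TC^\dagger B,\qquad Q(\lambda)=N^TH(\lambda)N .
$$

With $\widetilde D=N^TB^TED^{-1}E^TBN$, this reads

$$
Q(\lambda)=\lambda^2\widetilde D-\lambda\,(N^TGN+2\widetilde D)+(N^TAN+\widetilde D), \tag{2.1}
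$$

so $Q(\lambda)w=0$ is the quadratic eigenvalue problem of [3]. Its finite eigenvalues are, by definition, the roots of $\det Q(\lambda)$.

**Theorem 2.1** *Under* **A1**–**A3** *there is a constant $c\ne0$ such that*

$$
\det(\mathcal P^{-1}\mathcal A_C-\lambda I)=c\,(1-\lambda)^{2(m-p)}\det Q(\lambda). \tag{2.2}
$$

*Consequently,*

- *$\mathcal P^{-1}\mathcal A_C$ has at least $2(m-p)$ eigenvalues equal to 1;*
- *its remaining $n-m+2p$ eigenvalues are the finite eigenvalues of (2.1). In particular, the two problems have the same finite non-unit eigenvalues, with the same algebraic multiplicities.*

*Proof* Put $t=1-\lambda$ and $W=B^TF$. By the assumptions, $[W\ N]$ and $[E\ F]$ each consist of bases of two orthogonally complementary subspaces. Hence

$$
X=\begin{bmatrix}W&N&0&0\\0&0&E&F\end{bmatrix}
$$

is nonsingular. Since $F^TBN=0$, the columns of $BN$ lie in the range of $E$, and so $CC^\dagger BN=EE^TBN=BN$. Therefore

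$$
\underbrace{\begin{bmatrix}A-\lambda G&tB^T\\ tB&-C\end{bmatrix}}_{\mathcal A_C-\lambda\mathcal P}\;
\underbrace{\begin{bmatrix}0&N&0&W\\ F&tC^\dagger BN&E&0\end{bmatrix}}_{Y(\lambda)}
=\begin{bmatrix}tW&H(\lambda)N&*&*\\ 0&0&-ED&tBW\end{bmatrix},
$$

where $*$ marks blocks, polynomial in $\lambda$, whose values we do not need. Premultiplying by $X^T$ and using $N^TW=0$ and $F^TE=0$ gives

$$
X^T(\mathcal A_C-\lambda\mathcal P)\,Y(\lambda)=
\begin{bmatrix}
tW^TW&*&*&*\\
0&Q(\lambda)&*&*\\
0&0&-D&*\\
0&0&0&tW^TW
\end{bmatrix}=:T(\lambda). \tag{2.3}
$$

The block $tC^\dagger BN=E(tD^{-1}E^TBN)$ can be cleared from $Y(\lambda)$ using the third block column, and what remains is $X$ with its columns permuted. Thus $\det Y(\lambda)=\pm\det X$ is a nonzero constant. As $D$ and the $(m-p)\times(m-p)$ matrix $W^TW$ are nonsingular, taking determinants in (2.3) gives (2.2). Both conclusions follow, because the left-hand side of (2.2) has degree $n+m$. □

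*Remark 2.2* The proof does not use the symmetry of $A$ or $G$. For $p=0$ it gives the eigenvalue theorem of [6]. Since $Q(1)=N^T(A-G)N$, it also shows that the algebraic multiplicity of 1 is exactly $2(m-p)$ if and only if $N^T(A-G)N$ is nonsingular.

*Example 2.3* ($C$ singular) As in [3, Example 2.3], let $n=m=2$, $A=B=I$, $G=2I$ and $C=\operatorname{diag}(0,1)$. We may take $F=W=[1\ 0]^T$, $E=N=[0\ 1]^T$ and $D=[1]$. Then

$$
T(\lambda)=\begin{bmatrix}
1-\lambda&0&0&1-2\lambda\\
0&\lambda^2-4\lambda+2&1-\lambda&0\\
0&0&-1&0\\
0&0&0&1-\lambda
\end{bmatrix}.
$$

The eigenvalues $1$, $1$ and $2\pm\sqrt2$ can be read from the diagonal, and the bound $2(m-p)=2$ is attained.

### 2.1 Form of the eigenvectors

Back substitution in (2.3) yields the eigenvectors for the non-unit eigenvalues; compare [3, Theorem 2.5].

**Corollary 2.4** *Let* **A1**–**A3** *hold, and let $W=B^TF$.*

1. *The nullspace of $\mathcal P^{-1}\mathcal A_C-I$ is $\ker(A-G)\times\ker C$.*
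2. *For $\lambda\neq1$, the map*
$$
w\mapsto\begin{bmatrix}Nw\\ (1-\lambda)C^\dagger BNw+Fz\end{bmatrix},\qquad
z=-\frac{(W^TW)^{-1}W^TH(\lambda)Nw}{1-\lambda},
$$
*is an isomorphism from $\ker Q(\lambda)$ onto the nullspace of $\mathcal P^{-1}\mathcal A_C-\lambda I$.*

*Proof* The first statement holds because $\mathcal A_C-\mathcal P=\operatorname{diag}(A-G,-C)$.

By (2.3), $Y(\lambda)$ maps $\ker T(\lambda)$ isomorphically onto $\ker(\mathcal A_C-\lambda\mathcal P)$. Let $\lambda\ne1$, and partition $u$ into blocks $z,w,u_3,u_4$. The last two block rows of $T(\lambda)u=0$ say that $u_4=0$ and $u_3=0$. The second then says that $Q(\lambda)w=0$. The first says that $(1-\lambda)W^TWz+W^TH(\lambda)Nw=0$, which determines $z$. □

### 2.2 Real and positive eigenvalues

The next result is the reality statement of [3, Theorem 2.5]. We read the matrices $A$ and $G$ in the hypotheses there as $N^TAN$ and $N^TGN$, as the dimensions require. The underlying fact belongs to the classical theory of overdamped systems [4, 9], and we include a direct proof.

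**Corollary 2.5** *Let* **A1**–**A3** *hold, with $A$ and $G$ symmetric. Suppose that, for every real $z\neq0$, the numbers*

$$
\alpha=z^T\widetilde Dz,\qquad \beta=z^T(N^TGN+2\widetilde D)z,\qquad \gamma=z^T(N^TAN+\widetilde D)z
$$

*satisfy $\alpha\ge0$, $\beta>0$, $\gamma>0$ and $\beta^2>4\alpha\gamma$. Then every eigenvalue of $\mathcal P^{-1}\mathcal A_C$ is real and positive.*

*Proof* By Theorem 2.1, it suffices to consider $\lambda\in\mathbb C$ with $Q(\lambda)w=0$ for some complex $w\neq0$. Let $s=\bar w^TQ(\lambda)\bar w$. Multiplying $w$ by a nonzero scalar $\mu$ multiplies $s$ by $\bar\mu^2$. We may therefore arrange that either $s>0$, or $s=0$ and $\operatorname{Re}w\ne0$.

Put $z=w+\bar w$. Since $Q(\lambda)^T=Q(\lambda)$ and $Q(\lambda)w=0$, we have $z^TQ(\lambda)z=s$. In either case $z$ is real and nonzero, and

$$
\alpha\lambda^2-\beta\lambda+\gamma-s=0 .
$$

This real equation is either linear or has discriminant $\beta^2-4\alpha\gamma+4\alpha s>0$, so $\lambda$ is real.

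The real singular matrix $Q(\lambda)$ now has a real null vector $z\ne0$. For this vector $\alpha\lambda^2-\beta\lambda+\gamma=0$, which is impossible if $\lambda\le0$. □

## 3 Convergence

The degree of any nonzero polynomial that annihilates $\mathcal P^{-1}\mathcal A_C$ bounds the dimension of its Krylov subspaces. For nonsingular $\mathcal A_C$, it thus bounds the number of steps taken by unrestarted GMRES in exact arithmetic. The following bound is stated in [3, Theorem 3.2] under the additional hypotheses of Corollary 2.5. The triangular form shows that these are unnecessary.

**Theorem 3.1** *Under* **A1**–**A3**, *the polynomial $q(\lambda)=(1-\lambda)^2\det Q(\lambda)$ annihilates $\mathcal P^{-1}\mathcal A_C$. Hence, for every vector $r$,*

$$
\dim\mathcal K(\mathcal P^{-1}\mathcal A_C,r)\le\min\{n-m+2p+2,\;n+m\}.
$$

*Proof* Write $\mathcal M=\mathcal P^{-1}\mathcal A_C$. By back substitution, each block of $T(\lambda)^{-1}$ is a sum of products of off-diagonal blocks of $T(\lambda)$ and inverses of diagonal blocks. Each of the four diagonal positions occurs at most once in a product. Hence $q(\lambda)T(\lambda)^{-1}$ is polynomial in $\lambda$, and by (2.3) so is

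$$
q(\lambda)(\mathcal M-\lambda I)^{-1}=Y(\lambda)\,\big[q(\lambda)T(\lambda)^{-1}\big]\,X^T\mathcal P .
$$

The matrix $(q(\mathcal M)-q(\lambda)I)(\mathcal M-\lambda I)^{-1}$ is polynomial too, by the factor theorem. Their sum $q(\mathcal M)(\mathcal M-\lambda I)^{-1}$ is therefore a polynomial that tends to zero as $\lambda\to\infty$, so $q(\mathcal M)=0$.

Finally, $q$ has degree $n-m+2p+2$ by Theorem 2.1, and $\mathcal M$ has order $n+m$. □

## 4 Conclusion

For $B$ of full row rank, $C$ symmetric of rank $p$ and $\mathcal P$ nonsingular, the eigenvalue theorem of [3] follows from the single identity (2.3). Two of its diagonal blocks supply $2(m-p)$ unit eigenvalues, one is constant, and the remaining one is the quadratic eigenvalue problem. The same identity gives the eigenvectors and removes the definiteness hypotheses from the Krylov subspace bound. We have not considered the separate question, studied in [3, Sect. 3.1], of how eigenvalues cluster as $\|C\|\to0$.
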